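\documentclass[11pt]{article}

\usepackage[numbers,compress]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal X}

\title{From Lookahead Policies to the Exact Whittle Index: A Short Proof of Geometric Convergence for Partially Observable Restless Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Whittle index of a partially observable arm is defined through a dynamic program on a simplex of beliefs and usually has to be approximated. \citet{LiuJia2026} obtain an approximate index $\widehat W_t$ by evaluating a $t$-step lookahead policy. Their main theorem states that, for an exactly indexable arm with discount factor $\beta$,
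\[
|\widehat W_t(\omega)-W(\omega)|=O(\beta^t).
\]
Their proof excludes the case in which the linear system of an optimal policy is singular.

We give a short proof of this theorem. Monotonicity shows that the lookahead policy is nearly optimal at its own subsidy. We then compare it with a limit of such policies, so that the rate comes from an inequality between affine functions. The proof needs neither the performance difference lemma nor the inverse of a nonlinear function. Separately, we show by a six-state example that the theorem is false if the singular case is admitted.
\end{abstract}

\section{Introduction}

The Whittle index ranks the arms of a restless bandit by the passivity subsidy at which both actions become optimal \citep{Whittle1988}. When the state of an arm is seen only on activation, this subsidy $W(\omega)$ depends on a belief $\omega$, and a formula for it is rarely available.

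\citet{LiuJia2026} approximate it in two stages. First they find a subsidy $m_t$ at which the $t$-period problem is indifferent at $\omega$, and take the corresponding lookahead policy $\pi_t$. Then they hold $\pi_t$ fixed and solve its infinite-horizon indifference equation, which is linear in the subsidy. Their Theorem~1 says that the solution $\widehat W_t(\omega)$ lies within $O(\beta^t)$ of $W(\omega)$.

Their proof evaluates $\pi_t$ at the exact subsidy $W(\omega)$. This takes a uniform approximation of the action value gap, local inverses of the finite-horizon gaps with a common Lipschitz constant, a Lipschitz estimate in the subsidy, an analysis of the beliefs where $\pi_t$ errs, and the performance difference lemma of \citet{KakadeLangford2002}. The inversion is then repeated to reach $\widehat W_t(\omega)$. The common Lipschitz constant is attributed to uniform convergence of the gaps, which by itself does not control slopes.

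This paper evaluates $\pi_t$ at its own subsidy $m_t$, where its value is trapped between the finite-horizon and the optimal values. Along a subsequence, $\pi_t$ converges to a policy $\pi$ that is optimal at $W(\omega)$. The values of $\pi$ and $\pi_t$ are affine in the subsidy and have nearly the same slope, and comparing them gives the rate. The whole argument is in Section~\ref{sec:convergence} and uses only textbook dynamic programming. Section~\ref{sec:singular} and the appendix are not part of the proof. They show that the nonsingularity hypothesis, which \citet{LiuJia2026} impose in a footnote, cannot be dropped.

\section{Related Work}

\paragraph{Approximate indices under partial observability.}
\citet{Liu2025} introduced the first-crossing linear system for this model, used it with a one-step threshold, and related the derivative of the value function to the passive time. The closest work is \citet{LiuJia2026}, to whom the $t$-step index and the statement of Theorem~\ref{thm:main} are due. Theirs is the only earlier proof we know. In the language of \citet{NinoMora2007}, the $t$-step index is the marginal productivity of $\pi_t$ at $\omega$, and its denominator is the marginal work.

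\paragraph{Rolling horizons and envelope arguments.}
The ingredients of our proof are classical. Lemma~\ref{lem:sandwich} is the rolling-horizon bound for rewards of one sign; see \citet{HL1990}. Optimality of limits of finite-horizon decision rules is studied by \citet{Schal1975}. Comparing two optimizers, each at the other's parameter, is the usual device behind envelope theorems \citep{MilgromSegal2002}. We prove the forms we need. Our contribution is to combine them so that the uniform inversion becomes unnecessary.

\section{Single-arm model and exact index}

The arm has hidden states $0,\ldots,K-1$, a transition matrix $P$ with rows $p_i$, rewards $0=B_0\le\cdots\le B_{K-1}\le1$, and a discount factor $\beta\in(0,1)$. Beliefs are row vectors in the probability simplex $\X$. Activation at $x\in\X$ earns $xB^\top$ and moves the belief to $p_i$ with probability $x_i$. Passivity earns a subsidy $m\in M:=[0,1]$ and moves the belief to $xP$. For a bounded continuation value $v$, the two actions are therefore worth
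\[
Q^Av(x):=xB^\top+\beta\sum_i x_iv(p_i),
\qquad
Q^P_mv(x):=m+\beta v(xP).
\]
The optimal value $V_m$ is the bounded solution of $V_m=\max\{Q^AV_m,Q^P_mV_m\}$, and the exact gap is
\[
\Delta_m:=Q^AV_m-Q^P_mV_m.
\]
As in \citet{LiuJia2026}, the arm is \emph{exactly indexable} if each belief $x$ has a unique indifference subsidy $W(x)$, that is, a unique zero of $m\mapsto\Delta_m(x)$ in $M$, with activation optimal below it and passivity optimal above it.

A policy is a map $\pi:\X\to\{0,1\}$, where $1$ means active. Its value is affine in the subsidy:
\[
V^\pi_m(x)=R^\pi(x)+mD^\pi(x).
\]
Here $R^\pi$ is the expected discounted reward from activations and $D^\pi$ is the expected discounted passive time. Let $T^\pi_mv$ equal $Q^Av$ where $\pi=1$ and $Q^P_mv$ where $\pi=0$. This operator is monotone. We use two standard facts \citep[Chapter~6]{Puterman1994}: the iterates of $T^\pi_m$ from any bounded function converge to $V^\pi_m$, and $V_m=\max_\pi V^\pi_m$. The countable-state theory suffices, because only countably many beliefs can be reached from a given one.

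\section{Lookahead policy and \texorpdfstring{$t$}{t}-step index}

We recall the construction of \citet{LiuJia2026} for a target belief $\omega$, which is fixed from now on.

\paragraph{Lookahead policy.}
The finite-horizon values and gaps are
\[
J_{0,m}:=0,\qquad
J_{t,m}:=\max\{Q^AJ_{t-1,m},\,Q^P_mJ_{t-1,m}\},\qquad
r_{t,m}:=Q^AJ_{t-1,m}-Q^P_mJ_{t-1,m}.
\]
For $m\in\{0,1\}$, induction shows that $J_{t,m}$ is linear on $\X$ and $r_{t,m}(x)=xB^\top-m$. By continuity, some $m_t\in M$ satisfies $r_{t,m_t}(\omega)=0$. Choose any such root, and let $\pi_t$ be active exactly where $r_{t,m_t}>0$.

\paragraph{Approximate index.}
The gap of a policy $\pi$ is $\Delta^\pi_m:=Q^AV^\pi_m-Q^P_mV^\pi_m$. At $\omega$ it is an affine function of $m\in\mathbb R$ with slope $-d(\pi)$, where
\[
d(\pi):=1+\beta D^\pi(\omega P)-\beta\sum_i\omega_iD^\pi(p_i).
\]
The first-crossing linear system of $\pi$ consists of equations that determine its values for each $m$, together with the indifference equation $\Delta^\pi_m(\omega)=0$. It is thus singular exactly when $d(\pi)=0$. The index $\widehat W_t(\omega)$ is the subsidy that solves the system of $\pi_t$, so
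\begin{equation}\label{eq:index}
\widehat W_t(\omega)=m_t+\frac{\Delta^{\pi_t}_{m_t}(\omega)}{d(\pi_t)}.
\end{equation}
The number $d(\pi_t)$ is the denominator of the closed formula in \citep[Section~4]{LiuJia2026}.

\paragraph{Reachable beliefs.}
Put
\[
S_0:=\{p_0,\ldots,p_{K-1},\omega P\},\qquad
S:=\{xP^k:x\in S_0,\ k\ge0\}.
\]
A gap at $\omega$ sees the continuation value only on the finite set $S_0$:
\begin{equation}\label{eq:gap}
\bigl|(Q^Av-Q^P_mv)(\omega)-(Q^Av'-Q^P_mv')(\omega)\bigr|\le2\max_{S_0}|v-v'|.
\end{equation}
The countable set $S$ is closed under both actions, so the choices of a policy outside $S$ affect neither $\Delta^\pi_m(\omega)$ nor $d(\pi)$. We call $\pi$ \emph{optimal at $m$} if $V^\pi_m=V_m$ on $S$.

\section{Geometric convergence of the \texorpdfstring{$t$}{t}-step index}
\label{sec:convergence}

We first show that, at its own subsidy, $\pi_t$ is nearly optimal and nearly indifferent at $\omega$.

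\begin{lemma}[Lookahead bound]\label{lem:sandwich}
Let $\varepsilon_t:=\beta^{t-1}/(1-\beta)$. For every $t\ge1$,
\[
V_{m_t}\le V^{\pi_t}_{m_t}+\varepsilon_t
\qquad\text{and}\qquad
|\Delta^{\pi_t}_{m_t}(\omega)|\le2\varepsilon_t.
\]
\end{lemma}

\begin{proof}
Write $J:=J_{t-1,m_t}$. One-period rewards lie in $[0,1]$, so $J\le J_{t,m_t}$ and $V_{m_t}\le J+\varepsilon_t$. By the choice of $\pi_t$ we have $T^{\pi_t}_{m_t}J=J_{t,m_t}\ge J$. Iterating this monotone operator gives
\[
J\le V^{\pi_t}_{m_t}\le V_{m_t}\le J+\varepsilon_t.
\]
This proves the first bound. The second follows from \eqref{eq:gap}, since the gap of $J$ at $\omega$ is $r_{t,m_t}(\omega)=0$.
\end{proof}

The theorem has two hypotheses. The first is Assumption~1 of \citet{LiuJia2026}. The second is the exclusion made in the footnote to the proof of their Lemma~2. That footnote does not say how ties between the actions are broken, and we apply it to any optimal policy. Section~\ref{sec:singular} explains why.

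\begin{assumption}[Exact indexability]\label{ass:index}
The arm is exactly indexable. We write $m^\star:=W(\omega)$.
\end{assumption}

\begin{assumption}[Nonsingularity]\label{ass:regular}
The linear system of a policy $\pi$ that is optimal at $m^\star$ is nonsingular: $d(\pi)\ne0$.
\end{assumption}

\begin{theorem}[Geometric convergence]\label{thm:main}
Let Assumptions~\ref{ass:index} and~\ref{ass:regular} hold. For every choice of the roots $m_t$, the index $\widehat W_t(\omega)$ is defined for all large $t$, and
\[
|\widehat W_t(\omega)-W(\omega)|=O(\beta^t).
\]
\end{theorem}

\begin{proof}
Count the error as infinite when $d(\pi_t)=0$. If the claim fails, then $\beta^{-t}|\widehat W_t(\omega)-m^\star|\to\infty$ along a subsequence. Since $M$ is compact and $S$ is countable, we may thin the subsequence so that $m_t\to\bar m$ and $\pi_t$ converges pointwise on $S$ to a policy $\pi$. We work along this subsequence.

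From $x\in S$, only finitely many beliefs can be visited in $n$ periods. So $\pi_t$ and $\pi$ eventually act alike in those periods, and the later periods have total weight $\beta^n/(1-\beta)$. Hence
\[
R^{\pi_t}(x)\to R^\pi(x),\qquad D^{\pi_t}(x)\to D^\pi(x),\qquad d(\pi_t)\to d(\pi).
\]
For every policy $\sigma$, Lemma~\ref{lem:sandwich} gives $V^\sigma_{m_t}\le V^{\pi_t}_{m_t}+\varepsilon_t$, and in the limit $V^\sigma_{\bar m}\le V^\pi_{\bar m}$ on $S$. Thus $\pi$ is optimal at $\bar m$, and
\[
\Delta_{\bar m}(\omega)=\Delta^\pi_{\bar m}(\omega)=\lim\Delta^{\pi_t}_{m_t}(\omega)=0.
\]
The two assumptions now give $\bar m=m^\star$ and $d(\pi)\ne0$.

For $x\in S_0$, the affine function $m\mapsto V^\pi_m(x)-V^{\pi_t}_m(x)$ is nonnegative at $m^\star$, where $\pi$ is optimal. At $m_t$ it is at most $\varepsilon_t$, by Lemma~\ref{lem:sandwich}. Therefore
\[
\bigl(D^\pi(x)-D^{\pi_t}(x)\bigr)(m_t-m^\star)
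\le V^\pi_{m_t}(x)-V^{\pi_t}_{m_t}(x)\le\varepsilon_t.
\]
The first factor tends to zero, so the middle term has absolute value at most $\varepsilon_t+o(1)|m_t-m^\star|$. Using $\Delta^\pi_{m^\star}(\omega)=0$, then \eqref{eq:gap} and Lemma~\ref{lem:sandwich}, we get
\[
|d(\pi)|\,|m_t-m^\star|=|\Delta^\pi_{m_t}(\omega)|\le4\varepsilon_t+o(1)\,|m_t-m^\star|.
\]
As $d(\pi)\ne0$, this gives $|m_t-m^\star|=O(\beta^t)$. Finally, $d(\pi_t)\to d(\pi)\ne0$, so \eqref{eq:index} and Lemma~\ref{lem:sandwich} give $|\widehat W_t(\omega)-m_t|=O(\beta^t)$. These two bounds contradict the choice of the subsequence.
\end{proof}

\begin{remark}
Assumption~\ref{ass:regular} was used only to know that $\lim d(\pi_t)\ne0$. Under Assumption~\ref{ass:index} alone, the same proof gives the rate along any sequence of depths on which the computed denominators $d(\pi_t)$ stay away from zero. For $\beta<1/2$ both conditions are automatic, since every policy has $d(\pi)\ge1-\beta/(1-\beta)>0$.
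\end{remark}

\section{Necessity of excluding the singular case}
\label{sec:singular}

One might hope to delete Assumption~\ref{ass:regular}, or to impose it only on the optimal policy that is passive at ties. The next result rules out both. Let $e_i$ be the belief concentrated on state $i$, and take
\begin{gather*}
K=6,\qquad\beta=\tfrac34,\qquad B=\bigl(0,\,0,\,0,\,\tfrac13,\,0.82,\,1\bigr),\qquad
\omega=\tfrac1{579}(479e_2+20e_4+80e_5),\\
p_1=\tfrac{44}{45}e_0+\tfrac1{45}e_5,\qquad
p_2=0.8e_2+0.2e_3,\qquad
p_4=0.9e_1+0.1e_5.
\end{gather*}
States $0$, $3$ and $5$ are absorbing, which the model of \citet{LiuJia2026} permits. All decimals are exact.

\begin{theorem}[Failure of the rate]\label{thm:example}
This arm is exactly indexable, and $W(\omega)=1/3$. The optimal policy at $1/3$ that is passive at ties has a nonsingular system. For every choice of the roots $m_t$, the index $\widehat W_t(\omega)$ is defined for all large $t$, and yet
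\[
\beta^{-t}\bigl(W(\omega)-\widehat W_t(\omega)\bigr)\longrightarrow\infty.
\]
\end{theorem}

\begin{proof}
The calculation is carried out in Appendix~\ref{app:example}.
\end{proof}

\section{Conclusion}

Geometric convergence of the $t$-step index follows from a monotonicity bound at the subsidy $m_t$ and a comparison with one limit policy. The only functions inverted are affine, and the argument also shows that the index is eventually well defined. Indexability identifies the limiting subsidy, while nonsingularity supplies the rate. Theorem~\ref{thm:example} shows that indexability alone does not supply it.

\begin{thebibliography}{9}

\bibitem[Hern\'andez-Lerma and Lasserre(1990)]{HL1990}
O.~Hern\'andez-Lerma and J.~B. Lasserre.
Error bounds for rolling horizon policies in discrete-time Markov control processes.
\emph{IEEE Transactions on Automatic Control}, 35:1118--1124, 1990.

\bibitem[Kakade and Langford(2002)]{KakadeLangford2002}
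S.~Kakade and J.~Langford.
Approximately optimal approximate reinforcement learning.
In \emph{Proceedings of ICML}, 2002.

\bibitem[Liu(2025)]{Liu2025}
K.~Liu.
Relaxed indexability and index policy for partially observable restless bandits.
\emph{Management Science}, 2025. doi:10.1287/mnsc.2022.02831; arXiv:2107.11939.

\bibitem[Liu and Jia(2026)]{LiuJia2026}
K.~Liu and Q.~Jia.
From relaxed indexability to exact indexability: A $t$-step approach for partially observable restless bandits.
arXiv:2608.24167, August 2026.
Also listed as \emph{A $t$-step boundary approximation and policy-evaluation index for partially observable restless bandits}; our numbering and comparisons refer only to the text bearing the first title.

\bibitem[Milgrom and Segal(2002)]{MilgromSegal2002}
P.~Milgrom and I.~Segal.
Envelope theorems for arbitrary choice sets.
\emph{Econometrica}, 70:583--601, 2002.

\bibitem[Ni\~no-Mora(2007)]{NinoMora2007}
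J.~Ni\~no-Mora.
Dynamic priority allocation via restless bandit marginal productivity indices.
\emph{TOP}, 15:161--198, 2007.

\bibitem[Puterman(1994)]{Puterman1994}
M.~L. Puterman.
\emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming}.
Wiley, 1994.

\bibitem[Sch\"al(1975)]{Schal1975}
M.~Sch\"al.
Conditions for optimality in dynamic programming and for the limit of $n$-stage optimal policies to be optimal.
\emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und Verwandte Gebiete}, 32:179--196, 1975.

\bibitem[Whittle(1988)]{Whittle1988}
P.~Whittle.
Restless bandits: Activity allocation in a changing world.
\emph{Journal of Applied Probability}, 25A:287--298, 1988.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:example}}
\label{app:example}

Subtract $m$ from the reward of both actions. This changes no gap, and passivity now earns zero. Let $U:=V_m-4m$ be the new optimal value, and define column vectors $q$ and $h$, both depending on $m$, by
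\[
q_i:=B_i-m+\beta U(p_i),\qquad h:=q-\beta Pq.
\]
Activation at $x$ is worth $xq$. Optimizing over the time of the first activation, with $k\to\infty$ standing for never, gives
\begin{equation}\label{eq:stopping}
U(x)=\sup_{k\ge0}x(\beta P)^kq,
\qquad
\Delta_m(x)=\inf_{k\ge1}\sum_{l=0}^{k-1}x(\beta P)^lh.
\end{equation}
By induction each $J_{t,m}$ is convex on $\X$, and so is the limit $V_m$. Jensen's inequality gives
\begin{equation}\label{eq:jensen}
r_{t,m}(x)\ge xB^\top-m,\qquad \Delta_m(x)\ge xB^\top-m.
\end{equation}

\medskip\noindent\textbf{Step 1: Compute $q$ and $h$.}

At the absorbing states,
\[
q_0=-m,\qquad q_3=(\tfrac13-m)+3(\tfrac13-m)^+,\qquad q_5=4(1-m).
\]
The beliefs $p_1$ and $p_4P=0.88e_0+0.12e_5$ are fixed by $P$. Hence \eqref{eq:stopping} gives
\begin{gather*}
q_1=-m+\tfrac1{15}(1-12m)^+,\qquad
p_4q=0.4-1.3m+0.06(1-12m)^+,\\
U(p_4)=\max\{p_4q,\ 0.36-1.02m,\ 0\}.
\end{gather*}

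Write $q_2=u(m)-m$ with $u(m):=\beta U(p_2)$. Put $\lambda:=0.8$, so that $e_2P^k=\lambda^ke_2+(1-\lambda^k)e_3$. Suppose a policy is active at $e_3$, and its first active belief among $e_2P,e_2P^2,\ldots$ is $e_2P^k$. Then $\beta$ times its value at $p_2$ solves $u_k=\beta^k[\lambda^k(u_k-m)+4(1-\lambda^k)(\frac13-m)]$, so it equals
\begin{equation}\label{eq:uk}
u_k(m)=\frac{\beta^k}{1-(\beta\lambda)^k}\Bigl[4(1-\lambda^k)(\tfrac13-m)-\lambda^km\Bigr].
\end{equation}
For $m\ge1/3$ we have $u(m)=0$. For $m<1/3$ we have $u(m)=\max_ku_k(m)>0$; the maximum exists because $u_k(m)$ is eventually positive and tends to zero. Every $u_k(1/3)$ is negative, so the maximizing $k$ tends to infinity as $m\uparrow1/3$. Since $u_k(m)\le10\beta^k(\frac13-m)$ on $[0,1/3]$, it follows that
\begin{equation}\label{eq:flat}
u(m)=o(\tfrac13-m)\qquad\text{as }m\uparrow\tfrac13.
\end{equation}

Substitution now yields
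\begin{gather*}
h_0=-\tfrac14m,\qquad h_1=\max\{-m,\,-0.2m-\tfrac1{15}\},\qquad h_3=\tfrac14q_3,\qquad h_5=1-m,\\
h_2=\begin{cases}0.4u(m)-0.2(1-m),&m\le1/3,\\-0.25m-0.05,&m\ge1/3,\end{cases}\\
h_4=\max\{0.82-m,\ 0.79(1-m),\ 0.52-0.025m\}.
\end{gather*}
The three branches of $h_4$ apply on $[0,\frac17]$, $[\frac17,\frac6{17}]$ and $[\frac6{17},1]$, respectively.

\medskip\noindent\textbf{Step 2: Verify exact indexability.}

On $[1/3,1]$ every $h_i$ is strictly decreasing in $m$. By \eqref{eq:stopping}, so is $\Delta_m(x)$ for every $x$.

On $[0,1/3]$ we divide by $1-m$. If $a$ is affine and $a(1)<0$, then $a(m)/(1-m)$ is strictly decreasing. Apply this to each $u_k$ and to the affine branches above. It shows that $h_i/(1-m)$ is strictly decreasing for $i\le3$ and nonincreasing for $i=4,5$. By \eqref{eq:stopping}, $\Delta_m(x)/(1-m)$ is strictly decreasing on $[0,1/3]$ unless $x$ is supported on $\{4,5\}$. In that case $\Delta_m(x)>0$ throughout this interval, by \eqref{eq:jensen}.

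The gap is continuous in $m$, with $\Delta_0(x)=xB^\top\ge0$ and $\Delta_1(x)=xB^\top-1\le0$. It therefore has exactly one zero, and is positive before it and negative after it.

\medskip\noindent\textbf{Step 3: Identify the index and the policy gaps.}

At $m=1/3$,
\[
h=\bigl(-\tfrac1{12},-\tfrac2{15},-\tfrac2{15},0,\tfrac{79}{150},\tfrac23\bigr)^\top,\quad
\omega h=0,\quad p_1h=-\tfrac1{15},\quad p_4h=-\tfrac4{75},\quad p_4Ph=\tfrac1{150}.
\]
For $l\ge1$,
\[
579\,\omega P^lh=-\tfrac{958}{15}\lambda^l+20\,p_4P^{l-1}h+\tfrac{160}3\ge\tfrac{88}{75}>0.
\]
By \eqref{eq:stopping}, $W(\omega)=1/3$, and at this subsidy it is strictly optimal to be
\begin{equation}\label{eq:actions}
\text{active at }\omega P,\ p_4P,\ e_5,
\qquad
\text{passive at }e_0,\ p_1,\ p_4.
\end{equation}

Let $\pi$ be any policy that takes these six actions, and define $q^\pi$ from its value as $q$ was defined from $U$. Then $\Delta^\pi_m(\omega)=\omega(q^\pi-\beta Pq^\pi)$ for every $m$. Coordinates $4$ and $5$ of the vector in parentheses are $0.79(1-m)$ and $1-m$. As $0.79\omega_4+\omega_5=0.2\omega_2$,
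\begin{equation}\label{eq:policygap}
\Delta^\pi_m(\omega)=\omega_2\bigl[0.4q^\pi_2-0.15q^\pi_3+0.2(1-m)\bigr].
\end{equation}
The optimal policy at $1/3$ that is passive at ties never activates from $p_2$ or $e_3$. It has $q^\pi_2=-m$ and $q^\pi_3=\frac13-m$, so $d(\pi)=0.45\omega_2\ne0$. Breaking the tie at $e_3$ the other way makes \eqref{eq:policygap} vanish identically, so Assumption~\ref{ass:regular} fails.

\medskip\noindent\textbf{Step 4: Show that $m_t$ converges slowly.}

By \eqref{eq:gap}, applied at any belief, and the bound $0\le V_m-J_{t-1,m}\le\varepsilon_t$, the gaps $r_{t,m}$ converge to $\Delta_m$ uniformly in $m\in M$. Hence $m_t\to1/3$. For large $t$, the actions \eqref{eq:actions} are then optimal at $m=m_t$ when $t$, $t-1$, $t-2$ or infinitely many periods remain.

At $m=m_t$, let $q^{(s)}$ be the analogue of $q$ with $s$ periods remaining, and put $z^{(s)}:=q-q^{(s)}$. Permanent passivity earns zero, so $B_i-m\le q^{(s)}_i\le q_i$. For large $t$ we obtain
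\begin{gather*}
z^{(s)}_0=z^{(s)}_1=0,\qquad 0\le z^{(s)}_2\le u(m),\qquad
z^{(s)}_3=4\beta^s(\tfrac13-m)^+,\qquad z^{(s)}_5=4\beta^s(1-m),\\
z^{(t)}_4=\beta^2p_4Pz^{(t-2)}=0.48\beta^t(1-m).
\end{gather*}
Activation is optimal at $\omega P$, so
\begin{align*}
0=r_{t,m}(\omega)&=\omega h-\omega z^{(t)}+\beta\omega Pz^{(t-1)}\\
&\le\omega h+0.6\omega_2u(m)+0.8\omega_2\beta^t(\tfrac13-m)^+-0.08\omega_4\beta^t(1-m).
\end{align*}
Here $\omega h\le0.4\omega_2u(m)$: equality holds on $[\frac17,\frac13]$, and $\omega h<0$ beyond $\frac13$. The third term is $o(\beta^t)$. Hence $u(m_t)\ge c\beta^t$ for some $c>0$ and all large $t$. In particular $m_t<1/3$, and \eqref{eq:flat} gives
\begin{equation}\label{eq:slow}
\beta^{-t}(\tfrac13-m_t)\longrightarrow\infty.
\end{equation}

\medskip\noindent\textbf{Step 5: Pass from $m_t$ to the index.}

For large $t$, the policy $\pi_t$ takes the actions \eqref{eq:actions}. By \eqref{eq:jensen} it is also active at $e_3$, and at $e_2P^j$ whenever $(1-\lambda^j)/3>m_t$. So there is a least $k\ge1$ for which it is active at $e_2P^k$, and $\lambda^{k-1}\ge1-3m_t$. Equation \eqref{eq:policygap} becomes
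\[
\Delta^{\pi_t}_m(\omega)=0.4\,\omega_2\,u_k(m).
\]
This function has nonzero slope, so $\widehat W_t(\omega)$ is defined and is the zero of \eqref{eq:uk}. Solving for it,
\[
\frac13-\widehat W_t(\omega)=\frac{\lambda^k}{3(4-3\lambda^k)}\ge\frac{\lambda^k}{12}\ge\frac15\Bigl(\frac13-m_t\Bigr).
\]
Together with \eqref{eq:slow}, this proves the theorem. \qed

\end{document}
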